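\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper, total={6in, 8.5in}]{geometry}

\newtheorem{definition}{Definition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{example}[definition]{Example}

\newcommand{\Ordo}{\mathcal{O}}
\newcommand{\E}{\ensuremath{\mathbf{E}}}
\newcommand{\XE}{\ensuremath{\mathbf{XE}}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}
\newcommand{\problem}[3]{\par\medskip\noindent\fbox{\parbox{0.97\linewidth}{%
\textsc{#1}\\[2pt]\textbf{Instance:} #2\\ \textbf{Question:} #3}}\par\medskip}

\title[Width and Dimension in Partially Ordered Time]{Width and Dimension in Partially Ordered Time: Tight Bounds for Pure Dynamic Programming and a Reduction from 3-SAT}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

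\begin{abstract}
The \textsc{partially ordered time} problem asks whether $n$ events can be arranged in a partial order subject to qualitative constraints. Eriksson and Lagerkvist expected their dynamic programming method to solve it in $f(k)^n$ time for solutions of width $k$, and left open whether this is possible for dimension $k$. We determine the limits of \emph{pure} dynamic programming, i.e., of instance-independent recurrences of sums and products that inspect each pair of events once. Unconditionally, the optimal size of such a program is (1) $2^{\Theta(n\log\log n)}$ for width two, and (2) $2^{\Theta(n\log n)}$ for every fixed width $k\geq 3$ and every fixed dimension $k \geq 2$. For dimension we also obtain a barrier for arbitrary algorithms: a $2^{\Ordo(n)}$ time algorithm for any fixed dimension $k\geq 2$ would solve 3-SAT with $m$ clauses in $2^{\Ordo(m/\log m)}$ time. This is beyond the algorithms that recently refuted the exponential-time hypothesis.
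\end{abstract}

\section{Introduction}

In a distributed system two events may be concurrent, so that neither precedes the other. The \textsc{partially ordered time} problem is the basic qualitative reasoning task in this setting: given $n$ events and the permitted relations between pairs of them, is there a partial order that complies? The problem is NP-hard and can be solved in $(0.26n)^n\cdot n^{\Ordo(1)}$ time~\cite{EL23}. For this and related formalisms it is a central question when $2^{\Ordo(n\log n)}$ can be improved to $2^{\Ordo(n)}$. The published lower bounds only exclude $2^{o(n)}$ time, under the \emph{exponential-time hypothesis} (ETH)~\cite{JLO21,LGE26}.

Eriksson and Lagerkvist~\cite{EL22} proposed to restrict the shape of the solution by a second parameter $k$, and introduced the class $\XE$ of problems solvable in $f(k)^n$ time. They presented a dynamic program for a parameter called \emph{effective width}, and closed their paper with the two classical parameters of a partial order. They considered it very likely that their algorithm can be adapted to \emph{width}, and left open whether \emph{dimension} suffices for membership in $\XE$.

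Can the method be taken that far? A negative answer cannot rest on the ETH, which was refuted in October 2026~\cite{OpenAI26,Claude26}. We therefore prove unconditional bounds for the method itself, and state our result on arbitrary algorithms as an explicit reduction.

There are two contributions. First, in Section~\ref{sec:pure} we study \emph{pure dynamic programs}: recurrences that do not depend on the instance, use only sums and products, and check each pair of events exactly once in each candidate solution. We determine their optimal size up to the constant in the exponent.

\begin{center}
\begin{tabular}{l|l|l}
Solutions & Optimal size & Reference\\ \hline
width or dimension $1$ & $2^{\Ordo(n)}$ & Example~\ref{ex:linear} (folklore)\\
width $2$ & $2^{\Theta(n\log\log n)}$ & Theorems~\ref{thm:two} and~\ref{thm:upper}\\
fixed width $k\geq 3$ & $2^{\Theta(n\log n)}$ & Corollary~\ref{cor:three}\\
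fixed dimension $k\geq 2$ & $2^{\Theta(n\log n)}$ & Corollary~\ref{cor:three}
\end{tabular}
\end{center}

Thus the expected adaptation does not exist among pure programs, already for width two. From width three onwards such programs improve on listing all solutions by at most a constant factor in the exponent. The lower bounds also hold for effective width, and in Section~\ref{sec:ew} we explain why this conflicts with the recurrence in~\cite{EL22}.

Second, in Section~\ref{sec:general} we consider arbitrary algorithms. For every fixed $k\geq2$ we reduce 3-SAT with $m$ clauses to $2^{\Ordo(m^{0.8})}$ instances of the problem for dimension $k$, each with only $\Ordo(m/\log m)$ variables. Hence dimension does not give membership in $\XE$ unless 3-SAT is solvable in $2^{\Ordo(m/\log m)}$ time. The algorithms that refute the ETH save a factor of roughly $\sqrt{\log m}$ in the exponent (see~\cite{Brunner26,Tan26}), so this would be a substantial further advance. The instances use only the basic relations $<$ and $\parallel$, for which the problem is in P when the dimension is unrestricted.

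Several ingredients come from earlier work. The model and the method of exchanging parse trees are those of monotone arithmetic complexity~\cite{JS82,Jukna23}. Komarath et al.~\cite{KPR22} relate such lower bounds to the treewidth of a pattern graph. In our setting no graph is visible in the inputs, and the necessary rigidity has to be extracted from transitivity alone. Our point sets are monotone griddings, as used for the hardness of permutation pattern matching~\cite{JOP21}, and for width three we use the monotone expanders of Bourgain and Yehudayoff~\cite{BY13}. The algorithm for width two combines Baker's shifting~\cite{Baker94} with a simultaneous sweep in the style of Cygan and Pilipczuk~\cite{CP10}. The reduction uses Bene\v{s} routing~\cite{Benes65} and the idea of Cygan et al.~\cite{CFG17} of guessing how often each value occurs. The closest hardness results that we know of are the NP-completeness of dimension three~\cite{Yannakakis82} and of the permutation graph sandwich problem~\cite{GKS95}. Open questions are collected in Section~\ref{sec:conclusion}.

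\section{Preliminaries}

We write $[n]=\{1,\ldots,n\}$ and take logarithms in base two. Two elements of a partial order stand in exactly one of the relations $<$, $>$, $=$ and $\parallel$ (incomparable). Points of $\mathbb{R}^k$ are ordered coordinatewise. The \emph{width} of a finite partial order is the size of a largest antichain. Its \emph{dimension} is the least number of linear extensions whose intersection is the order, or equivalently the least $k$ for which it embeds in $\mathbb{R}^k$. An order of width $k$ can be partitioned into $k$ chains and has dimension at most $k$ (see~\cite{Trotter92}).

\problem{Partially Ordered Time of width (dimension) $k$}
{A set $V$ of $n$ variables and constraints $c(x,y)$, where $x,y \in V$ and $c\subseteq\{<,>,=,\parallel\}$.}
{Is there a partial order $P$ of width (dimension) at most $k$ and a map $f\colon V\to P$ such that, for each constraint $c(x,y)$, the relation between $f(x)$ and $f(y)$ belongs to $c$?}

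Following~\cite{EL22}, $\E$ and $\XE$ consist of the problems solvable in $2^{\Ordo(n)}$ and $f(k)^n$ time, respectively, up to factors polynomial in the input length and with $f$ computable. If a problem is in $\XE$ then its restriction to each fixed $k$ is in $\E$.

\begin{definition}
Let $V=[n]$. The \emph{scenario} of a map $f$ from $V$ to a partial order is the table $T$ that gives, for each pair $e=\{x,y\}$ of distinct variables, the relation $T(e)$ between $f(x)$ and $f(y)$. Its width and dimension are those of $f(V)$. We introduce an indeterminate $z_{e,\odot}$ for each pair $e$ and each of its four possible relations $\odot$, and identify $T$ with the monomial $\prod_e z_{e,T(e)}$.
\end{definition}

\begin{definition}
A \emph{pure dynamic program} is a circuit with one output, whose inputs are indeterminates or positive constants and whose other gates are binary sums and products. Its \emph{size} is the number of gates. It \emph{produces} the monomials that occur in its output polynomial, and it is \emph{sound} if all of these are scenarios. It is a program \emph{for} a class of partial orders if it produces exactly the scenarios of the maps from $V$ to members of the class.
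\end{definition}

To run such a program on an instance, set $z_{e,\odot}=1$ if the constraints permit $\odot$ on $e$, and $z_{e,\odot}=0$ otherwise. The output is positive precisely when there is a solution in the class. A program in which every coefficient is one also counts the satisfying scenarios.

\begin{example}\label{ex:linear}
Let $F(\emptyset)=1$, and for nonempty $S\subseteq V$ let $F(S)=\sum_{\emptyset\neq X\subseteq S}F(S\setminus X)\cdot\mu(S,X)$. Here $\mu(S,X)$ is the monomial stating that the variables of $X$ are equal to each other and lie above those of $S\setminus X$. Then $F(V)$ is a pure program for width one, of size $3^n\cdot n^{\Ordo(1)}$.
\end{example}

\section{Pure Dynamic Programming}\label{sec:pure}

A gate of a pure program divides the pairs of variables between two computations that cannot see each other. In Section~\ref{sec:layouts} we show that transitivity then forces the gate to remember much about the positions of the variables. We apply this to width two in Section~\ref{sec:two} and to width three in Section~\ref{sec:three}.

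\subsection{Layouts and Placements}\label{sec:layouts}

A \emph{parse tree} is obtained by unfolding a program into a tree and keeping, from the output downwards, both children of each product and one child of each sum. Since nothing cancels, the program produces exactly the products of the indeterminates at the leaves of its parse trees. A scenario \emph{passes through} a gate if the gate occurs in one of its parse trees. The following lemma is standard.

\begin{lemma}\label{lem:exchange}
In a sound program one can assign a set $E(g)$ of pairs to each gate $g$ so that the following holds.
\begin{enumerate}
\item If $T$ and $T'$ pass through $g$, then the table that agrees with $T$ on $E(g)$ and with $T'$ elsewhere is a scenario.
\item If $T$ is produced and $W$ is a set of at least two pairs, then $T$ passes through a gate $g$ with $|W|/3\leq|W\cap E(g)|\leq 2|W|/3$.
\end{enumerate}
\end{lemma}

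\begin{proof}
Take parse trees of $T$ and $T'$ containing $g$, and replace the subtree at $g$ in the second by the subtree at $g$ in the first. The result is a parse tree, so by soundness it contains exactly one indeterminate for each pair. Hence the two subtrees cover the same set of pairs. Calling this set $E(g)$ gives (1).

For (2), descend a parse tree of $T$, always moving to a child that covers as many pairs from $W$ as possible. The number of covered pairs starts at $|W|$, is at worst halved in each step, and ends at $0$ or $1$. Take the first gate where it is at most $2|W|/3$.
\end{proof}

\begin{definition}
For integers $R,N\geq1$, the \emph{grid} consists of the two sequences of points
\[
(a,a)\quad\text{and}\quad(a,a+N),\qquad 0\leq a<RN,
\]
called \emph{strands}. For $0\leq j<N$, \emph{column} $j$ consists of the $2R$ points with $a\equiv j \pmod N$. A \emph{row} consists of the $N$ points of one strand with a given value of $\lfloor a/N\rfloor$. A \emph{layout} is a grid, possibly together with a third strand of further points of $\mathbb{Z}^2$ which increases strictly in both coordinates. The points of a layout are its \emph{sites}.
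\end{definition}

Each row meets each column once. Each column forms a path $(j,j),(j,j+N),(j+N,j+N),\ldots$ in which consecutive sites have a coordinate in common.

Given a layout with $t\leq n/3$ sites, we assign roles to the variables. For each site $u$ there are two \emph{anchors}, which always occupy the points $u^{\pm}=u\pm(\frac14,\frac14)$ and are denoted by these points. Each strand has as many \emph{tokens} as it has sites. The remaining $n-3t$ variables occupy a fixed chain above all other points. A \emph{placement} $p$ maps the tokens of each strand bijectively to its sites, and $T_p$ is the resulting scenario in $\mathbb{R}^2$. A strand together with its anchors is a chain. Therefore $T_p$ has dimension at most two, and its width is at most the number of strands.

For the rest of this subsection, fix a layout and a sound program that produces every $T_p$. For each $p$, apply Lemma~\ref{lem:exchange}(2) to $T_p$ and the pairs $\{x,p(x)^+\}$ with $p(x)$ in the grid, and let $g(p)$ be the resulting gate. Fix a gate $g$ for which $Q=\{p\mid g(p)=g\}$ is nonempty. These sets partition the placements. If each of them contains at most an $\varepsilon$ fraction of all placements, then the program has at least $1/\varepsilon$ gates.

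Call a pair \emph{red} if it belongs to $E(g)$ and \emph{blue} otherwise. By Lemma~\ref{lem:exchange}(1), we obtain a scenario by taking the red pairs from one member of $Q$ and the blue pairs from another. In every such \emph{mix}, two anchors are related as they are in the plane.

\begin{definition}
Let $\lo(x)$ and $\hi(x)$ be the lowest and the highest site that the token $x$ occupies in members of $Q$. The \emph{range} of $x$ consists of the sites of its strand from $\lo(x)$ to $\hi(x)$. Let $p\in Q$.
\begin{enumerate}
\item The \emph{colour} of $x$ in $p$ is the colour of the pair $\{x,p(x)^+\}$.
\item The token $x$ is \emph{$\ell$-close} in $p$ if $p(x)$ is among the $\ell$ lowest or the $\ell$ highest sites of its range. It is \emph{extreme} if it is $1$-close, and \emph{free} otherwise.
\item The token $x$ \emph{straddles} a site $v$ if some site $w$ of its range with $\lo(x)<w<\hi(x)$ has a coordinate in common with $v$. We allow $w=v$.
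\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:colour}
Let $x$ and $y$ be distinct tokens that are free in $p\in Q$. If $x$ straddles $p(y)$ and $y$ straddles $p(x)$, then they have the same colour in $p$. In particular, this holds if $p(x)$ and $p(y)$ have a coordinate in common.
\end{lemma}

\begin{proof}
Choose $p_0,p_1\in Q$ with $p_0(x)=\lo(x)$ and $p_1(x)=\hi(x)$. Let $a<a'$ be anchors of the strand of $x$ that lie between $\lo(x)$ and $\hi(x)$. If $\{x,a\}$ and $\{x,a'\}$ had different colours, then the mix taking the first pair from $p_0$ and the second from $p_1$ would contain the cycle $x<a<a'<x$. So all pairs formed by $x$ and such an anchor have the same colour. Since $x$ is free, $p(x)^+$ is one of these anchors, and the common colour is that of $x$. The same argument applies to $y$.

Suppose that $x$ and $y$ have different colours. By symmetry we may assume that $\{x,y\}$ has the colour of $y$. For $i=0,1$, let $M_i$ be the mix that takes the pairs with the colour of $x$ from $p_i$ and the other pairs from $p$. Put $v=p(y)$. The relation between $x$ and $y$ is the same in $M_0$ and $M_1$. By the previous paragraph,
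\[
v^-<y<v^+\text{ in both},\qquad x<\lo(x)^+\text{ in }M_0,\qquad \hi(x)^-<x\text{ in }M_1.
\]
Let $w$ witness that $x$ straddles $v$. Each coordinate of $\lo(x)^+$ is smaller than that of $w$ by at least $\frac34$, and each coordinate of $\hi(x)^-$ is larger than that of $w$ by at least $\frac34$. Since $w$ and $v$ have a coordinate in common, we have $w\leq v$ or $v\leq w$.

If $w\leq v$, then $x<\lo(x)^+<v^-<y$ in $M_0$. Hence $x<y$ also in $M_1$, where we obtain $\hi(x)^-<x<y<v^+$. But $\hi(x)^-<v^+$ fails in the coordinate shared by $w$ and $v$. If $v\leq w$, then $y<v^+<\hi(x)^-<x$ in $M_1$. Hence $v^-<y<x<\lo(x)^+$ in $M_0$, which again fails in the shared coordinate.
\end{proof}

A column is \emph{clean} in $p$ if all its tokens are free. By Lemma~\ref{lem:colour} all tokens in a clean column have the same colour, which we call the colour of the column.

\begin{lemma}\label{lem:clean}
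If $p\in Q$ has fewer than $N/6$ extreme tokens, then it has at least $N/6$ clean columns of each colour.
\end{lemma}

\begin{proof}
By the choice of $g(p)$, each colour accounts for at least a third of the tokens in the grid. The columns that are not clean contain less than a sixth of these tokens, and all $N$ columns have the same size.
\end{proof}

\begin{lemma}\label{lem:count}
Let $1\leq\ell\leq t/2$ and $0 \leq s \leq t$. The members of $Q$ with at least $s$ tokens that are $\ell$-close form at most a $17^t(2\ell/t)^s$ fraction of all placements.
\end{lemma}

\begin{proof}
We may round $s$ up to an integer. Choose $s$ tokens that are $\ell$-close, then one of at most $2\ell$ sites for each of them, and then sites for the other tokens. This gives at most $2^t(2\ell)^st^{t-s}$ placements. As there are at most three strands, the total number of placements is at least $t!/3^t\geq(t/3e)^t$. Finally, $6e<17$.
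\end{proof}

\subsection{Width Two: $2^{\Theta(n\log\log n)}$}\label{sec:two}

Informally, a gate can cut the grid in two ways. If it cuts many columns, it must remember the exact position of a token in each of them. If it separates whole columns from each other, it must remember the approximate row of many tokens.

\begin{theorem}\label{thm:two}
Every sound pure program that produces all scenarios of width at most two has size $2^{\Omega(n\log\log n)}$.
\end{theorem}

\begin{proof}
Use the grid alone, with $R=\lceil\sqrt{\log n}\rceil$ and $N=\lfloor n/(6R)\rfloor$. It has $t=2RN=\Theta(n)$ sites. We claim that every $p\in Q$ has at least $N/6$ extreme tokens or at least $t/6$ tokens that are $N$-close.

Assume that the first alternative fails. By Lemma~\ref{lem:clean}, each row contains at least $N/6$ red and at least $N/6$ blue tokens. Suppose that a row contains a red token $x$ and a blue token $y$, neither of which is $N$-close. The range of $x$ extends at least $N$ sites to either side of $p(x)$, while $p(y)$ is at most $N-1$ sites away. So $x$ is free and straddles $p(y)$. Likewise $y$ is free and straddles $p(x)$, contradicting Lemma~\ref{lem:colour}. Hence in each row all red tokens or all blue tokens are $N$-close. Summing over the $2R$ rows proves the claim.

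By Lemma~\ref{lem:count}, the fraction of placements in $Q$ is at most
\[
17^t\big((2/t)^{N/6}+R^{-t/6}\big)
=2^{\Ordo(n)}\big(2^{-\Omega(n\sqrt{\log n})}+2^{-\Omega(n\log\log n)}\big)=2^{-\Omega(n\log\log n)}.\qedhere
\]
\end{proof}

The same two kinds of cuts lead to a matching algorithm.

\begin{theorem}\label{thm:upper}
There is a pure program for width two of size $2^{\Ordo(n)}(\log n)^n$, and \textsc{partially ordered time} of width two is solvable within this time bound.
\end{theorem}

\begin{proof}
A \emph{shape} is a partial order $P$ of width at most two whose elements have positive integer weights summing to $n$. Such an order is a union of two disjoint chains $A$ and $B$, and it is the intersection of two linear extensions, each of which is a shuffle of $A$ and $B$. So a shape is described by two binary words and a composition of $n$, and we can list all shapes in $2^{\Ordo(n)}$ time. For each shape we produce the scenarios of the maps $f\colon V\to P$ for which $|f^{-1}(u)|$ is the weight of $u$ for all $u$. The program is the sum over all shapes.

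We first decompose $P$. Alternating between $A$ and $B$, remove the longest initial segment of what remains of the chain such that the removed elements form a downward closed set. Let $L_i$ be the \emph{layer} removed in step $i$. The process terminates, since a minimal remaining element can always be removed within two steps. No element lies below an element of an earlier layer. Moreover,
\begin{equation}\label{eq:layers}
u<v\quad\text{whenever }u\in L_i,\ v\in L_j\text{ and }j\geq i+2.
\end{equation}
If $j-i$ is even, this holds because $u$ and $v$ are in the same chain. Otherwise let $v'\leq v$ be the first element of the chain of $v$ that remains after step $i+1$. By maximality, some remaining element $u'$ lies below $v'$. It belongs to the chain of $u$, so $u<u'<v'\leq v$.

There is also a linear order $\prec$ on $P$ that agrees with $P$ on each layer and satisfies
\begin{equation}\label{eq:merge}
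u<v\iff u\prec v\qquad\text{for }u\in L_i,\ v\in L_{i+1}.
\end{equation}
To construct it, add one layer at a time. Insert each $v\in L_{i+1}$ directly after the last element of $L_i$ below it, or at the very beginning if there is none. Elements inserted at the same place keep their order. This works since the elements of $L_i$ below $v$ form an initial segment that grows with $v$.

Let $r=\lceil\log n\rceil$. For some residue modulo $r$, the layers with that residue have total weight at most $n/r$. Call their elements \emph{separators}. The other layers form \emph{blocks} of fewer than $r$ consecutive layers. We process the separators first and then the blocks from the bottom up, each block in the order $\prec$. Every processed element carries a \emph{tag}:
\begin{enumerate}
\item a separator is tagged with its own name,
\item an element of a completed block is tagged ``old'', and
\item an element of the current block is tagged with its layer.
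\end{enumerate}
The tag of a processed element $u$ determines its relation to the next element $v$. For separators this is immediate, and old elements lie below $v$ by \eqref{eq:layers}. In the current block we have $u\prec v$, so the relation follows from the two layers by \eqref{eq:layers} and \eqref{eq:merge}.

A state consists of the number of processed elements and a partial map from $V$ to tags. A transition assigns to the next element $v$ a set $X$ of unassigned variables whose size is the weight of $v$, and updates the tags. Its monomial states that the variables in $X$ are equal, and gives their relations to all previously assigned variables. The initial state has value $1$. The value of any other state is the sum, over the transitions into it, of the monomial of the transition times the value of its source. Complete sequences of transitions correspond to the desired maps $f$, and the product along a sequence is the scenario of $f$. We output the sum of the values of the final states.

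For the complexity, there are at most $2^n\cdot n^{n/r}\leq4^n$ ways to choose the variables with separator tags together with these tags. Every other variable has at most $r+1$ possibilities. Hence there are at most $4^n(r+1)^n$ states per step, each with at most $2^n$ outgoing transitions. The program can be constructed and evaluated over the Booleans within the stated bound.
\end{proof}

\subsection{Width Three and Dimension Two: $2^{\Theta(n\log n)}$}\label{sec:three}

A third strand lets us connect the columns by an expander, which removes the second way of cutting the grid.

\begin{theorem}[Bourgain and Yehudayoff~\cite{BY13}]\label{thm:BY}
There are constants $c>0$ and $d\in\mathbb{N}$ such that, for every sufficiently large $N$, there are strictly increasing partial maps $\psi_0,\ldots,\psi_{d-1}$ from $\{0,\ldots,N-1\}$ to itself with $|\bigcup_i\psi_i(A)|\geq(1+c)|A|$ for every subset $A$ of size at most $N/2$.
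\end{theorem}

\begin{theorem}\label{thm:three}
Every sound pure program that produces all scenarios having both width at most three and dimension at most two has size $2^{\Omega(n\log n)}$.
\end{theorem}

\begin{proof}
Take the grid with $R=d+1$ and $N=\lfloor n/(9R)\rfloor$. Add a third strand with the sites
\[
e_{i,j}=\big(iN+j,\ (i+2)N+\psi_i(j)\big),\qquad 0\leq i<d,\quad j\in\operatorname{dom}\psi_i.
\]
It increases strictly in both coordinates. It is disjoint from the grid, since the ordinate of $e_{i,j}$ exceeds its abscissa by more than $N$. The layout has $t\leq 3RN\leq n/3$ sites. The site $e_{i,j}$ shares its abscissa with the site $(a,a)$ for $a=iN+j$, which is in column $j$. It shares its ordinate with the site $(a,a+N)$ for $a=(i+1)N+\psi_i(j)$, which is in column $\psi_i(j)$.

Let $\delta=\min\{1,c\}/6$. We claim that every $p\in Q$ has at least $\delta N$ extreme tokens. We may assume that it has fewer than $N/6$. Let $A$ be the set of clean columns of the colour that has fewer clean columns (either colour in case of a tie). By Lemma~\ref{lem:clean}, $N/6\leq|A|\leq N/2$. So at least $cN/6$ columns $j'\notin A$ have the form $j'=\psi_i(j)$ with $j\in A$.

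If such a column $j'$ is not clean, then it contains an extreme token. If it is clean, then its colour differs from that of column $j$. In this case the token at $e_{i,j}$ is extreme, since otherwise Lemma~\ref{lem:colour} would give it both colours. Either way we have found an extreme token whose ordinate is congruent to $j'$ modulo $N$. Distinct columns $j'$ therefore give distinct tokens, and the claim follows.

By Lemma~\ref{lem:count}, the fraction of placements in $Q$ is at most $17^t(2/t)^{\delta N}=2^{-\Omega(n\log n)}$.
\end{proof}

\begin{corollary}\label{cor:three}
For every fixed width $k\geq3$, and for every fixed dimension $k\geq2$, the smallest pure program has size $2^{\Theta(n\log n)}$.
\end{corollary}

\begin{proof}
The lower bounds follow from Theorem~\ref{thm:three}. A scenario of width or dimension at most $k$ is given by a map $V\to[n]^k$. So there are at most $n^{kn}$ of them, and we can add up their monomials one by one.
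\end{proof}

\subsection{Effective Width}\label{sec:ew}

Effective width is defined in~\cite[Section 4.2]{EL22} by recursively splitting an order into a \emph{waist} of at most $k$ mutually incomparable parts, a lower part and an upper part. As noted there, it is a weaker restriction than width. Indeed, in an order of width at most $k$ we can take the minimal elements as the parts of the waist, leave the lower part empty, and recurse on the rest. Theorems~\ref{thm:two} and~\ref{thm:three} thus give the following.

\begin{corollary}\label{cor:ew}
Every pure program for effective width $k$ has size $2^{\Omega(n\log\log n)}$ if $k=2$, and size $2^{\Omega(n\log n)}$ if $k\geq3$.
\end{corollary}

The recurrence in~\cite[Section 4.2]{EL22} has size $2^{\Ordo(kn)}$. It ranges over partitions of the variables, combines recursive calls on the parts, and checks a constraint when its two variables are separated. As we read it, it is therefore pure, and by Corollary~\ref{cor:ew} it cannot be both sound and complete for effective width $k\geq2$ as defined there. Its states record the relations to only two waists, whereas transitivity can also depend on earlier ones. This conclusion concerns the recurrence: the corollary does not decide whether the problem is in $\XE$.

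\section{Arbitrary Algorithms and Dimension}\label{sec:general}

We now drop all restrictions on the algorithm. The aim is to store $\Omega(\log m)$ bits of a truth assignment per variable. In Section~\ref{sec:pebbles} we achieve this for an intermediate problem with only disequality constraints. In Section~\ref{sec:plane} we realise that problem in the plane, and in Section~\ref{sec:higher} we pass to higher dimensions.

\subsection{Pebble Placement}\label{sec:pebbles}

Consider the following problem. Its \emph{size} is the number of cells plus the number of pebbles.

\problem{Pebble Placement}
{Disjoint sequences of \emph{cells}, called \emph{classes}. Each cell has an \emph{in-port} and an \emph{out-port}, which are positive integers, and both increase strictly along each class. There is a set of \emph{pebbles}, each belonging to a class, and a set of constraints. Each constraint requires a specified port of one pebble to differ from a specified port of another.}
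{Can each pebble be put on a cell of its class, taking the ports of that cell, so that all constraints hold?}

We use a classical routing argument~\cite{Benes65}. Let $(d_1,\ldots,d_5)=(1,2,3,2,1)$.

\begin{lemma}\label{lem:route}
Every permutation $\pi$ of $[q]^3\times[w]$ can be written in polynomial time as a product $\pi_5\circ\cdots\circ\pi_1$ of permutations, where $\pi_t$ changes only coordinate $d_t$ of $[q]^3$ and the index in $[w]$.
\end{lemma}

\begin{proof}
Write the set as $[q]\times Y\times[w]$, and let $y(s)$ be the $Y$-coordinate of $s$. Form a bipartite multigraph on two copies of $Y$ with an edge from $y(s)$ to $y(\pi(s))$ for each $s$. It is $qw$-regular, so by K\H{o}nig's theorem it splits into perfect matchings indexed by $[q]\times[w]$. If the edge of $s$ is in matching $(a,b)$, route
\[
s\ \mapsto\ (a,y(s),b)\ \mapsto\ (a,y(\pi(s)),b)\ \mapsto\ \pi(s).
\]
Each step is a permutation. The outer steps preserve the $Y$-coordinate and serve as $\pi_1$ and $\pi_5$. The middle step preserves $a$. For each $a$, split it in the same way, with the third coordinate in the role of $Y$.
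\end{proof}

\begin{lemma}\label{lem:pebbles}
Given a 3-SAT formula with $m$ clauses, one can list in $2^{\Ordo(m^{0.8})}$ time instances of \textsc{Pebble Placement} of size $\Ordo(m/\log m)$ such that the formula is satisfiable if and only if one of them is a yes-instance.
\end{lemma}

\begin{proof}
Assume that $m \geq 2$ and that every clause has three literals, repeating literals if needed. Put $w=3\lceil(\log m)/30\rceil$, $q=\lceil(3m/w)^{1/3}\rceil$ and $X=[q]^3$. Store the $3m$ literal occurrences in distinct \emph{slots} from $X\times[w]$, with the three occurrences of each clause at the same point of $X$. Let $\pi$ permute the occurrences of each variable cyclically and fix the unused slots. Factor $\pi$ by Lemma~\ref{lem:route}.

The formula is satisfiable if and only if there are maps $B_0,\ldots,B_4$ and $B_5=B_0$ from slots to $\{0,1\}$ that meet the following conditions.
\begin{enumerate}
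\item The \emph{copy conditions}: $B_t(\pi_t(s))=B_{t-1}(s)$ for all $t\in[5]$ and all slots $s$.
\item Every clause is true when each occurrence reads the value of its variable from $B_0$.
\end{enumerate}

The cells are the pairs $(t,u)$ with $0\leq t\leq4$ and $u\in X$. We call $t$ the \emph{level} of the cell and $B_t(u,\cdot)\in\{0,1\}^w$ its \emph{word}. For $t\in[5]$, a \emph{$t$-line} is a set of $q$ points of $X$ that agree outside coordinate $d_t$. Give the pairs consisting of $t$ and a $t$-line distinct positive numbers, which for fixed $t$ increase in the lexicographic order of the two constant coordinates. The out-port of $(t,u)$ is the number of the $(t+1)$-line through $u$. Its in-port is the number of the $t$-line through $u$, where we use the $5$-line if $t=0$.

An ordered pair of cells is \emph{linked} if the out-port of the first equals the in-port of the second. Every copy condition concerns a linked pair. A pair of words is \emph{bad} for a linked pair of cells if it violates a copy condition between them, or if the first cell is $(0,u)$ and the first word falsifies a clause stored at $u$. As $(0,u)$ is linked to $(1,u)$, the formula is satisfiable if and only if the cells can be given words so that no linked pair is bad.

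Let $\gamma_t=(1,t+1,(t+1)^2)$. The classes at level $t$ are the nonempty sets of the form $\{t\}\times(X\cap(u+\mathbb{Z}\gamma_t))$, ordered in the direction of $\gamma_t$. The entries of $\gamma_t$ are positive, so both ports increase strictly along a class. A class has at most $q$ cells. There are $\Ordo(q^2)$ classes, since the first point $u$ of a class satisfies $u-\gamma_t\notin X$.

For any classes $K$ and $K'$ there is at most one linked pair in $K\times K'$. Indeed, linked cells have distinct levels $t$ and $t'$. Two linked pairs differ by vectors $j\gamma_t$ and $j'\gamma_{t'}$ that agree in two coordinates. All $2\times2$ minors of the matrix $(\gamma_t,\gamma_{t'})$ are nonzero, so $j=j'=0$.

We list one instance for each way of choosing, for every class $K$, a multiset of $|K|$ words. The class $K$ receives one pebble for each member of its multiset, labelled by that word. The constraints are as follows.
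\begin{enumerate}
\item[(a)] Distinct pebbles of the same class have different out-ports.
\item[(b)] Let $x$ and $y$ be pebbles of classes $K$ and $K'$. If $K\times K'$ contains a linked pair for which the labels of $x$ and $y$ are bad, then the out-port of $x$ differs from the in-port of $y$.
\end{enumerate}

For soundness, (a) puts exactly one pebble on each cell and thus gives each cell a word. By (b), no linked pair is bad. For completeness, take words for which no linked pair is bad, choose the corresponding multisets, and put on each cell a pebble labelled with its word. Then (a) holds. If the out-port of $x$ equals the in-port of $y$, then they occupy the unique linked pair of their classes. Their labels are not bad for this pair, so (b) holds as well.

Each instance has size $10q^3=\Ordo(m/\log m)$. Since $2^w\leq8m^{0.1}$ and $q^2=\Ordo(m^{2/3})$, the number of instances is at most $(q+1)^{2^w\cdot\Ordo(q^2)}=2^{\Ordo(m^{0.8})}$.
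\end{proof}

\subsection{Dimension Two}\label{sec:plane}

Call an instance of \textsc{partially ordered time} \emph{basic} if each constraint has the form $x<y$ or $x\parallel y$. Without a bound on the dimension, a basic instance can be solved by computing a transitive closure. We show that in dimension two, basic constraints can confine a variable to a prescribed set of points.

\begin{definition}
A \emph{track} is a nonempty finite sequence of points of $\mathbb{Z}^2$ whose abscissas increase strictly and whose ordinates decrease strictly.
\end{definition}

\begin{lemma}\label{lem:tracks}
Let each variable of a basic instance $I$ be given a track. Assume that the tracks of two variables occurring in the same constraint have no abscissa and no ordinate in common. Let $M$ be the total length of the distinct tracks. In polynomial time one can add $\Ordo(M)$ variables and basic constraints so that the new instance has a solution of dimension at most two if and only if $I$ has a solution in $\mathbb{R}^2$ with every variable on its track.
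\end{lemma}

\begin{proof}
For each track $(\alpha_1,\beta_1),\ldots,(\alpha_s,\beta_s)$ we introduce the \emph{markers}
\begin{align*}
b&=(\alpha_1-\delta,\ \beta_s-\delta), & b'&=(\alpha_s+\delta,\ \beta_1+\delta),\\
a_j&=(\alpha_j+\delta,\ \beta_{j+1}+\delta), & a'_j&=(\alpha_{j+1}-\delta,\ \beta_j-\delta)\qquad(1\leq j<s).
\end{align*}
Each marker uses its own value of $\delta\in(0,\frac14)$, so no two markers have a coordinate in common. Every variable $x$ with this track receives the constraints $b<x<b'$, $x\parallel a_j$ and $x\parallel a'_j$ for all $j$.

For each marker $a=(\xi,\zeta)$ of any track, we also introduce the points
\[
h_a=(Z+\zeta+\eta,\ \zeta+\eta)\quad\text{and}\quad v_a=(\xi+\eta,\ Z+\xi+\eta).
\]
Here $\eta>0$ is smaller than every positive difference between coordinates of markers, and $Z$ is sufficiently large. The points $h_a$ form a chain to the right of all markers, the points $v_a$ form a chain above all markers, and the two chains are mutually incomparable. The markers and these points are the new variables. We require any two of them to be related as they are in the plane.

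Every point of a track satisfies the constraints imposed by the markers of that track. This proves completeness.

For soundness, take a solution that is the intersection of linear orders $<_1$ and $<_2$. Incomparable elements are ordered oppositely by the two. Hence an element that is incomparable to both members of a comparable pair cannot lie between them in $<_1$. So the two chains do not interleave. After possibly exchanging the orders, $v_a<_1h_{a'}$ and $h_{a'}<_2v_a$ for all markers $a,a'$.

Suppose that the marker $a$ has a smaller ordinate than the marker $a'$. Then $a<h_a$ and $a'\parallel h_a$. Since $a'<v_{a'}<_1h_a$, we get $h_a<_2a'$, and so $a<_2a'$. Symmetrically, $<_1$ orders the markers by abscissa. We can therefore embed the solution in $\mathbb{R}^2$ with all markers at their intended positions.

Consider a variable $x$ of $I$ and the markers of its track. As $a_j<a'_j$, the point $x$ lies northwest of both or southeast of both. Let $i$ be the least $j$ for which it lies northwest, and let $i=s$ if there is no such $j$. The markers $a_i,a'_i$ (or $b',b$ if $i=s$) give $x_1<\alpha_i+\frac14$ and $x_2>\beta_i-\frac14$. The markers $a'_{i-1},a_{i-1}$ (or $b,b'$ if $i=1$) give $x_1>\alpha_i-\frac14$ and $x_2<\beta_i+\frac14$. Move $x$ to $(\alpha_i,\beta_i)$, and do the same for all variables of $I$. Two variables in a common constraint are moved to distinct integers in each coordinate, so their relation is unchanged.
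\end{proof}

\begin{lemma}\label{lem:plane}
An instance of \textsc{Pebble Placement} of size $M$ can be transformed in polynomial time into an equivalent basic instance of \textsc{partially ordered time} of dimension two with $\Ordo(M)$ variables.
\end{lemma}

\begin{proof}
Consider a class with $s$ cells. Let $\varphi_1(j)$ and $\varphi_2(j)$ be the ports of its $j$th cell, and put $\mu_j=j-s-1<0$. A pebble $x$ of this class is represented by nine variables. Their tracks are indexed by $j\in[s]$ and given, for $i=1,2$, by
\begin{align*}
x_0&:\ (10\mu_j,\ -10\mu_j),\\
x_i^{\pm}&:\ (10\varphi_i(j)\pm1,\ -10\varphi_i(j)\pm1),\\
\lambda_i^{\pm}&:\ (10\mu_j\pm2,\ -10\varphi_i(j)\pm2).
\end{align*}
These are tracks because the ports increase strictly. For $i=1,2$ and each $u\in\{x_0,x_i^-,x_i^+\}$ we impose $\lambda_i^-<u$ and $\lambda_i^+\parallel u$.

Suppose that all nine variables lie on their tracks. Let $a$ be the index of $x_0$, let $b$ be the index of one of $x_i^{\pm}$, and let $j$ and $j'$ be the indices of $\lambda_i^-$ and $\lambda_i^+$. The variables $\lambda_i^\pm$ always have smaller ordinates than $x_0$ and smaller abscissas than $x_i^\pm$. Comparing the remaining coordinates, the constraints on $\lambda_i^-$ say that $b\leq j\leq a$, and those on $\lambda_i^+$ say that $a\leq j'\leq b$. So the constraints hold exactly when all nine variables have the same index, which we interpret as the cell of $x$.

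To require that port $i$ of $x$ differs from port $i'$ of $y$, we impose $x_i^-\parallel y_{i'}^+$. This is correct because $(10\alpha-1,-10\alpha-1)$ and $(10\beta+1,-10\beta+1)$ are comparable exactly when the integers $\alpha$ and $\beta$ are equal.

Two variables in a common constraint have different residues modulo $10$ in both coordinates. Pebbles of the same class share their tracks, so the distinct tracks have total length $\Ordo(M)$. Now apply Lemma~\ref{lem:tracks}.
\end{proof}

\subsection{Higher Dimensions}\label{sec:higher}

We occupy the additional dimensions with a standard example, using a variant of Kimble's splitting construction (see~\cite{Trotter92}).

\begin{lemma}\label{lem:pad}
Let $k\geq3$. From a basic instance $I$ with $n$ variables one can compute in polynomial time a basic instance $I'$ with $2n+2k-4$ variables such that $I$ has a solution of dimension at most two if and only if $I'$ has a solution of dimension at most $k$.
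\end{lemma}

\begin{proof}
Add a variable $x^*$ for each variable $x$ of $I$, and variables $a_i,b_i$ for $3\leq i\leq k$. Keep the constraints $x<y$, and replace each constraint $x\parallel y$ by $x\parallel y^*$ and $y\parallel x^*$. For all $x$, all $i$ and all $j\neq i$, add
\[
x<x^*,\qquad x<b_i,\qquad a_i<x^*,\qquad a_i\parallel b_i,\qquad a_i<b_j.
\]

Given a solution of $I$ in $(-Z,Z)^2$, map $x$ to $(x_1,x_2,0,\ldots,0)$ and $x^*$ to $(x_1,x_2,3,\ldots,3)$. Map $a_i$ to $(-Z,-Z,0,\ldots,0)$ with coordinate $i$ changed to $2$, and $b_i$ to $(Z,Z,3,\ldots,3)$ with coordinate $i$ changed to $1$. This solves $I'$ in $\mathbb{R}^k$.

Conversely, let a solution of $I'$ be the intersection of $k$ linear extensions. For each $i$, choose one that puts $b_i$ before $a_i$. These $k-2$ extensions are distinct, since $a_i<b_j$ and $a_j<b_i$ for $i\neq j$. In each of them every $x$ precedes every $y^*$. For a constraint $x\parallel y$ of $I$, one of the two remaining extensions must therefore put $y^*$, and hence $y$, before $x$. Symmetrically, one of them puts $x$ before $y$. So the intersection of the two remaining extensions solves $I$.
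\end{proof}

\begin{theorem}\label{thm:dimension}
Fix $k\geq2$. If \textsc{partially ordered time} of dimension $k$ is in $\E$, even when restricted to basic instances, then 3-SAT with $m$ clauses is solvable in $2^{\Ordo(m/\log m)}$ time. In particular, unless 3-SAT has such an algorithm, the problem parameterized by dimension is not in $\XE$.
\end{theorem}

\begin{proof}
Lemmas~\ref{lem:pebbles}, \ref{lem:plane} and~\ref{lem:pad} turn a formula into $2^{\Ordo(m^{0.8})}$ basic instances with $\Ordo(m/\log m)$ variables each. The formula is satisfiable if and only if one of them has a solution of dimension at most $k$. Solving all of them takes $2^{\Ordo(m^{0.8})}\cdot2^{\Ordo(m/\log m)}=2^{\Ordo(m/\log m)}$ time.
\end{proof}

The restriction $k\geq2$ is necessary, by Example~\ref{ex:linear}.

\section{Concluding Remarks}\label{sec:conclusion}

Among the orders of bounded width or dimension, pure dynamic programming achieves single-exponential size only when the bound is one. For dimension, any other route to $\XE$ would also have to improve on the known algorithms for 3-SAT. Three questions remain.

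\subsection*{Width beyond pure programs.}
Is \textsc{partially ordered time} of width $k$ in $\XE$ by some other method? We have not settled this. The instances of Section~\ref{sec:general} have unbounded width, and Section~\ref{sec:pure} does not cover subtraction or branching that depends on the instance. The distinction may matter, as recent algebraic algorithms beat subset dynamic programming for several ordering problems~\cite{Tan26}.

\subsection*{The exponent for width two.}
The optimal pure program has size between $(\log n)^{\varepsilon n}$, for some $\varepsilon>0$, and $(\log n)^{n+o(n)}$. Our lower bound spends two thirds of the variables on anchors. Is the upper bound the truth?

\subsection*{Revisiting effective width.}
By Theorem~\ref{thm:two}, a class of orders with single-exponential pure programs must omit some orders of width two. Is there a natural strengthening of effective width for which a recurrence over two waists is sound and complete?

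\end{document}
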